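# Elementary Submodular Rank: Matroid Densities and Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonthalia, Seigal and Montúfar reduced matroid constrained maximization of a monotone set function of elementary submodular rank $r+1$ on $n$ elements to $O(2^rn^r)$ calls of a submodular optimizer. They also proved a deterministic lower bound of $2^r$ queries. We show that, for every matroid, the cost is governed by the product $\Lambda$ of the first $r+1$ terms of its density sequence. For fixed $\epsilon>0$ and matroid rank $k$, our randomized algorithm has ratio $1-e^{-1}-\epsilon$ and makes $2^{O(r)}(n\log n+\Lambda\log 2k)$ value queries. Every randomized algorithm with a constant ratio needs $2^{-O(r)}\Lambda-1$ queries. Both bounds extend to all smaller ratios. For a cardinality bound $k>r$ we have $\Lambda=(n/k)^{r+1}$. If boundedly many independent sets cover the ground set, then $2^{O(r)}n\log n$ queries suffice without knowledge of the decomposition.

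## 1 Introduction

A monotone submodular function can be maximized within a factor $1-e^{-1}$ under a cardinality constraint [14] or a matroid constraint [3]. No better constant is possible with polynomially many value queries [13]. The number of queries is also well understood: $\tilde O(n)$ suffice for ratio $1-e^{-1}-\epsilon$ [19], and $\tilde\Omega(n)$ are needed in general [15]. When elements can complement one another, guarantees are known in terms of the submodularity ratio and curvature [1], the supermodular degree [7], and the supermodular width [5]. In these results the ratio deteriorates as the function moves away from submodularity.

Sonthalia, Seigal and Montúfar [16] introduced the *elementary submodular rank*, for which the ratio is kept and the running time grows. A function has rank at most $r+1$ if it becomes submodular whenever the membership of some $r$ special elements is fixed. Their algorithm r-Split tries all choices of these elements. With the subroutine of [19], it makes $\tilde O(n^{r+1})$ queries for fixed $r$ and $\epsilon$. To our knowledge this is the best upper bound so far, and their bound of $2^r$ is the only lower bound that grows with $r$.

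Our algorithm does not enumerate the special elements. It optimizes as if the function were submodular, and checks every diminishing returns inequality that the analysis uses. One of these inequalities involves the unknown optimum, and we test it by sampling according to the densities of the matroid. A failed check exhibits two elements, at least one of which is special, and the algorithm branches on them.

**Main contributions**

- We attach to a matroid $\mathcal M$ of rank $k$, with density sequence $\kappa_1\ge\dots\ge\kappa_k$, the products $\Lambda_j(\mathcal M,\delta)=\prod_{s\le\min(j,k)}\max(1,\kappa_s/\delta)$ (Definition 5).
- We give the algorithm r-Branch (Theorem 18). For all $\delta>0$ and $\epsilon\in(0,1)$ it has ratio $(1-\epsilon)(1-e^{-1/(1+\delta)})$, and its number of value queries is
$$2^{O(r+1/\epsilon)}\big(n\log n+\Lambda_{r+1}(\mathcal M,\delta)\log 2k\big).$$
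- We prove, for every matroid and every $t>1$, that a ratio above $1/t$ requires $\frac23\Lambda_{r+1}(\mathcal M,et)-1$ queries, even with randomization (Theorem 21). For fixed $\epsilon$, this determines the query complexity of every ratio up to $1-e^{-1}-\epsilon$, within a factor $2^{O(r)}\log 2k$ and an additive term $2^{O(r)}n\log n$ (Corollary 22).
- For a cardinality bound $k$ and an arbitrary subroutine, we reduce the number of calls made by r-Split to $(4en/(\epsilon k))^r$, while keeping a $1-\epsilon$ fraction of its ratio (Proposition 24).

Unlike r-Split, these algorithms lose a factor $1-\epsilon$. We recover the curvature dependent ratios above $1-e^{-1}$ only for cardinality constraints.

## 2 Complementary Pairs

Let $V$ be a set of $n$ elements. The function $f\colon 2^V\to\mathbb R$ is non-negative and monotone throughout. It is *normalized* if $f(\emptyset)=0$. We write $X+u=X\cup\{u\}$ and $\Delta(u|X)=f(X+u)-f(X)$, so that $\Delta(u|X)=0$ for $u\in X$. For a vector $p$ we write $p(X)=\sum_{u\in X}p_u$.

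**Definition 1** ([16]). A set function $h$ is *$\{u\}$-submodular* if $X\mapsto h(X\triangle\{u\})$ is submodular. The *elementary submodular rank* of $f$ is the least $r+1$ for which $f=f_0+f_{u_1}+\dots+f_{u_r}$, with $f_0$ submodular and each $f_{u_j}$ being $\{u_j\}$-submodular. For $A\subseteq B\subseteq V$, the *piece* $f_{A,B}$ is the function $X\mapsto f(A\cup X)$ on subsets of $V\setminus B$.

We call $B$ a *splitting set* if $f_{A,B}$ is submodular for all $A\subseteq B$.

**Proposition 2** (Sonthalia, Seigal and Montúfar [16]). *A function has elementary submodular rank at most $r+1$ if and only if it has a splitting set of size at most $r$.*

**Definition 3.** Distinct elements $u,u'$ form a *complementary pair* if $\Delta(u|X+u')>\Delta(u|X)$ for some $X\subseteq V\setminus\{u,u'\}$.

A function is submodular exactly when it has no complementary pair. Hence the splitting sets are the vertex covers of the graph of complementary pairs. The maximum degree of this graph is the supermodular degree studied in [7].

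If $B$ is a splitting set and $O\cap B\subseteq Y$, then monotonicity of $f$ and submodularity of $f_{Y\cap B,B}$ give
$$f(O)\le f(O\cup Y)\le f(Y)+\sum_{o\in O\setminus Y}\Delta(o|Y).\tag{1}$$

**Lemma 4.** *Given sets $X\subseteq Y\subseteq Z$ with $f(Z)-f(Y)>\sum_{u\in Z\setminus Y}\Delta(u|X)$, one can find a complementary pair with $O(n)$ queries.*

*Proof.* Add the elements of $Z\setminus Y$ to $Y$ one at a time. At some step an element $u$ is added to a set $Y'$ with $\Delta(u|Y')>\Delta(u|X)$. Now add the elements of $Y'\setminus X$ to $X$ one at a time. Some element $u'$ strictly increases the marginal value of $u$. ∎

## 3 Matroid Densities

Let $\mathcal M\subseteq2^V$ be the family of independent sets of a matroid, with rank function $\operatorname{rk}$ and rank $k\ge1$. Loops belong to no feasible set, so we delete them. By a theorem of Edmonds [6], the convex hull of the indicator vectors of independent sets is
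$$P(\mathcal M)=\{y\ge0: y(X)\le\operatorname{rk}X\text{ for all }X\subseteq V\}.$$

### 3.1 The Density Sequence

The layers defined next form the classical principal partition, and $x$ is the lexicographically optimal base of Fujishige [9]. They can be computed in polynomial time by submodular minimization. Soto [17] used this partition for the matroid secretary problem.

**Definition 5.** Put $F_0=\emptyset$. While $F_{i-1}\ne V$, let $V_i$ be the largest non-empty set $X\subseteq V\setminus F_{i-1}$ that maximizes
$$\frac{|X|}{\operatorname{rk}(F_{i-1}\cup X)-\operatorname{rk}F_{i-1}}.$$
Put $F_i=F_{i-1}\cup V_i$, $k_i=\operatorname{rk}F_i-\operatorname{rk}F_{i-1}$ and $d_i=|V_i|/k_i$. The *density vector* $x$ has $x_u=1/d_i$ for $u\in V_i$. The *density sequence* $\kappa_1,\dots,\kappa_k$ lists $d_1,d_2,\dots$, with $d_i$ repeated $k_i$ times. For $\delta>0$ define
$$\Lambda_j(\mathcal M,\delta)=\prod_{s=1}^{\min(j,k)}\max\Big(1,\frac{\kappa_s}{\delta}\Big),\qquad \Lambda_j(\mathcal M)=\Lambda_j(\mathcal M,1).$$

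Each $F_i$ is a flat, since adding a spanned element to $V_i$ would increase the quotient. So the denominators are positive. We have $d_i\ge d_{i+1}\ge1$, since otherwise $V_i\cup V_{i+1}$ would have a larger quotient than $V_i$. By construction,
$$|X|\le d_i\big(\operatorname{rk}(F_{i-1}\cup X)-\operatorname{rk}F_{i-1}\big)\qquad\text{for }X\subseteq V_i.\tag{2}$$
We also note that
$$\Lambda_j(\mathcal M,\delta)\le b^j\Lambda_j(\mathcal M,b\delta)\qquad\text{for }b\ge1.\tag{3}$$

**Example 6.** For the constraint $|X|\le k$, every $\kappa_s$ equals $n/k$. In a partition matroid, a part of size $m$ and capacity $b\le m$ contributes $b$ terms equal to $m/b$. If $V$ is a union of $b$ independent sets, then $\kappa_1\le b$.

**Lemma 7.** *The density vector lies in $P(\mathcal M)$. Every $A\in\mathcal M$ with $|A|\le j$ satisfies*
$$\prod_{u\in A}\max\Big(1,\frac1{\delta x_u}\Big)\le\Lambda_j(\mathcal M,\delta).$$

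*Proof.* By (2) and submodularity of the rank, $x(X\cap V_i)\le\operatorname{rk}(X\cap F_i)-\operatorname{rk}(X\cap F_{i-1})$. Summing over $i$ gives $x(X)\le\operatorname{rk}X$. For the second claim, $|A\cap F_i|\le k_1+\dots+k_i$ for every $i$. Hence the $s$-th largest value of $1/x_u$ on $A$ is at most $\kappa_s$. ∎

**Lemma 8.** *Fix $1\le j\le k$. Let $j_i$ be the number of terms among $\kappa_1,\dots,\kappa_j$ contributed by the layer $V_i$, and put $\omega_u=j_i/(jk_i)$ for $u\in V_i$. Then $\omega_u\le1/j$ for all $u$, and $\omega(I)\le1$ for all $I\in\mathcal M$.*

*Proof.* The numbers $t_i=j_i/(jk_i)$ are non-increasing and at most $1/j$. Setting $t_i=0$ after the last layer, we obtain
$$\omega(I)=\sum_i(t_i-t_{i+1})|I\cap F_i|\le\sum_i(t_i-t_{i+1})\operatorname{rk}F_i=\sum_it_ik_i=1.\qquad∎$$

### 3.2 Densities of Minors

Our algorithm contracts up to $2r$ elements. The next proposition bounds the effect on $\Lambda_j$.

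**Proposition 9.** *Let $\mathcal N$ be a loopless matroid obtained from $\mathcal M$ by contracting an independent set $A$ and deleting some other elements. Then $\Lambda_j(\mathcal N,\delta)\le e^{|A|}\Lambda_j(\mathcal M,\delta)$ for all $j$ and $\delta$.*

*Proof.* For any loopless matroid, $\Lambda_j(\cdot,\delta)$ is the maximum of $\delta^{-s}\Lambda_s(\cdot)$ over the integers $s\ge0$ that exceed neither $j$ nor the rank. So we may assume $\delta=1$ and $1\le j\le\operatorname{rk}\mathcal N$.

Let $x$ and $y$ be the density vectors of $\mathcal M$ and $\mathcal N$, and let $\omega$ be given by Lemma 8 for $\mathcal N$. Sums below run over the ground set of $\mathcal N$. Put $z_u=j\omega_uy_u$. On the $i$-th layer of $\mathcal N$, the vector $z$ has total mass $j_i$. Therefore
$$z\le y,\qquad\sum_uz_u=j,\qquad\sum_uz_u\ln\frac1{y_u}=\ln\Lambda_j(\mathcal N).$$
The first two relations place $z$ in the polytope of the rank-$j$ truncation of $\mathcal N$. Thus $z$ is a convex combination of independent sets of $\mathcal M$ of size at most $j$. Lemma 7 gives $\sum_uz_u\ln(1/x_u)\le\ln\Lambda_j(\mathcal M)$. By Jensen's inequality,
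$$\ln\frac{\Lambda_j(\mathcal N)}{\Lambda_j(\mathcal M)}\le\sum_uz_u\ln\frac{x_u}{y_u}\le j\ln\sum_u\omega_ux_u.$$
A subset of the ground set of $\mathcal N$ that is independent in $\mathcal M$ becomes independent in $\mathcal N$ after at most $|A|$ elements are removed. By Lemma 8, its $\omega$-weight is at most $1+|A|/j$. Since $x\in P(\mathcal M)$, the right side above is at most $j\ln(1+|A|/j)\le|A|$. ∎

## 4 Set Function Optimization

### 4.1 Maximization of Monotone Functions

**Problem 10.** We are given a matroid $\mathcal M$ on $n\ge2$ elements, an integer $r\ge0$, and a value oracle for a non-negative monotone function $f$ of elementary submodular rank at most $r+1$. Find an independent set whose value approximates $\mathrm{OPT}=\max_{I\in\mathcal M}f(I)$.

No splitting set is given. Any subset of $V$ may be queried, and we count queries to $f$. We recall two results for comparison; our proofs do not use them.

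**Theorem 11** (Sonthalia, Seigal and Montúfar [16]). *Suppose that $\mathcal A$ makes $O(q(n))$ queries and has ratio $R(\alpha,\gamma)$ on monotone functions with generalized curvature $\alpha$ and submodularity ratio $\gamma$. The algorithm r-Split, which runs $\mathcal A$ on $f$ and on all pieces $f_{A,B}$ with $|B|=r$, makes $O(2^rn^rq(n))$ queries. Its ratio is $\max\{R(\alpha,\gamma),R(\alpha_r,1)\}$, where $\alpha_r$ measures the curvature of the pieces.*

**Theorem 12** (Terao [19]). *Monotone submodular maximization over a matroid has a randomized $(1-e^{-1}-\epsilon)$-approximation that makes $n\cdot\operatorname{poly}(1/\epsilon,\log n)$ value and independence queries.*

We now fix $\delta>0$ and $\epsilon\in(0,1)$. As before, $x$ is the density vector of $\mathcal M$.

### 4.2 Auditing an Upper Bound on the Optimum

For submodular $f$, the marginal values at any set $X$ bound the value of any $O\in\mathcal M$. We use the relaxed bound
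$$f(O)\le f(X)+\sum_{o\in O}\Delta(o|X)+\delta\sum_{u\in V}x_u\Delta(u|X).\tag{4}$$
The following procedure detects a failure of (4) without knowing $O$. Put
$$p_u=\Delta(u|X),\qquad q_u=\min(1,\delta x_u/8),\qquad L=\lceil\log_2k\rceil.$$

**Algorithm 1: Audit$(X)$**

1. Form $U$ by including each $u\in V$ independently with probability $q_u$, and put $Y=X\cup U$. If $f(Y)-f(X)>p(Y\setminus X)$, return a complementary pair by Lemma 4.
2. Draw $i$ uniformly from $\{0,\dots,L\}$. Form $G$ by including each $u\in V\setminus Y$ independently with probability $2^{-i}q_u$. If $f(Y\cup G)-f(Y)>p(G)$, return a complementary pair by Lemma 4.

Once $f(X)$ and $p$ are known, a run that returns nothing costs two queries.

**Proposition 13.** *Suppose that $f$ has a splitting set of size at most $r$ and that (4) fails for some $O\in\mathcal M$. Then Audit$(X)$ returns a pair with probability at least*
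$$\frac1{4e(L+1)\Lambda_{r+1}(\mathcal M,\delta/8)}.$$

*Proof.* Let $B$ be the splitting set. Put $A=O\cap B$ and $\mu=\sum_up_uq_u$. The failure of (4) gives
$$f(O)>f(X)+p(O)+8\mu.$$
Let $q_*=\min_{o\in O\setminus A}q_o$, with $q_*=1$ if $O=A$. Since $A+o$ is independent for every $o\in O$, Lemma 7 gives
$$q_*\prod_{u\in A}q_u\ge\frac1{\Lambda_{r+1}(\mathcal M,\delta/8)}.$$

The events $A\subseteq U$ and $p(U\setminus A)\le2\mu$ are independent. By Markov's inequality, both occur with probability at least $\frac12\prod_{u\in A}q_u$. Fix such a $U$. It suffices to show that, if step 1 returns nothing, then step 2 returns a pair with probability at least $q_*/(2e(L+1))$.

So assume that step 1 returns nothing. Then $f(Y)\le f(X)+p(A)+2\mu$. Put $\xi_o=\Delta(o|Y)-p_o$ for $o\in O\setminus Y$. Since $A\subseteq Y$, inequality (1) applies and yields
$$\sum_{o\in O\setminus Y}\xi_o\ge f(O)-f(Y)-p(O\setminus A)>6\mu.$$
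Define subsets of $O\setminus Y$ by
$$C_0=\{o:\xi_o>2\mu\},\qquad C_i=\{o:2^{1-i}\mu<\xi_o\le2^{2-i}\mu\}\quad(1\le i\le L).$$
There are at most $2^L$ remaining elements, and they contribute at most $2\mu$ to the sum. If $C_0$ is empty, we get $4\mu\sum_{i\ge1}2^{-i}|C_i|>4\mu$. This forces $\mu>0$ and $\sum_{i\ge1}2^{-i}|C_i|>1$. Whether or not $C_0$ is empty, it follows that
$$\sum_{i=0}^L\min(1,2^{-i}|C_i|)\ge1.\tag{5}$$

Condition on the index $i$, and choose $C\subseteq C_i$ of size $\min(|C_i|,2^i)$. For $o\in C$, let $E_o$ be the event that $G\cap C=\{o\}$ and $p(G\setminus C)\le2^{1-i}\mu$. These events are disjoint. By independence and Markov's inequality,
$$\Pr[E_o]\ge2^{-i}q_o\cdot\prod_{o'\in C\setminus\{o\}}(1-2^{-i})\cdot\frac12\ge\frac{2^{-i}q_*}{2e}.$$
On $E_o$, monotonicity gives
$$f(Y\cup G)-f(Y)\ge\Delta(o|Y)=p_o+\xi_o>p_o+2^{1-i}\mu\ge p(G),$$
so a pair is returned. Given $i$, the success probability is therefore at least $\min(1,2^{-i}|C_i|)\,q_*/(2e)$. Averaging over $i$ and using (5) completes the proof. ∎

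### 4.3 Local Search with Checks

We need an optimizer whose analysis uses (4) at only a few sets $X$, and otherwise uses only inequalities that can be checked. We build it from known ideas. The lifted matroid and the potential are those of Buchbinder and Feldman [2], following Filmus and Ward [8], with the coefficients adjusted to $\delta$. Scanning with weights that are frozen on arrival comes from streaming algorithms [4, 12]. Terao [19] also improves the potential of [2] in phases.

In this subsection $f$ is normalized. Put
$$\ell=\lceil4/\epsilon\rceil,\qquad\theta=\frac{(1+\delta)\ell}{\ell-1},\qquad a=1+\frac1{\theta\ell}.$$
Let $\hat V=V\times[\ell]$. For $Z\subseteq\hat V$ and $J\subseteq[\ell]$, put $Z_J=\{u:(u,i)\in Z\text{ for some }i\in J\}$. The rank function $\operatorname{rk}Z=\operatorname{rk}Z_{[\ell]}$ makes $\hat V$ a matroid in which the copies of each element are parallel. The potential is the monotone function
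$$g(Z)=\sum_{\emptyset\ne J\subseteq[\ell]}c_Jf(Z_J),\qquad c_J=\frac{a^{|J|-1}}{|J|\binom\ell{|J|}}.$$
Writing $g(v|Z)=g(Z+v)-g(Z)$, we have
$$g\big((u,i)\,|\,Z\big)=\sum_{J\ni i}c_J\Delta(u|Z_J).\tag{6}$$

A *check* evaluates an inequality $g(v|Z)\le g(v|Z')$ with $Z'\subseteq Z$. If it fails for $v=(u,i)$, then by (6) some $J$ has $\Delta(u|Z_J)>\Delta(u|Z'_J)\ge0$. Lemma 4, applied to $Z'_J\subseteq Z_J\subseteq Z_J+u$, then gives a complementary pair, which the algorithm returns at once.

For an independent set $S\subseteq\hat V$, put $S^i=S\cap(V\times\{i\})$ and $S^{-i}=S\setminus S^i$. Given weights $w\ge0$ on $\hat V$, define
$$\rho_i(Z)=\max\{w(I):I\subseteq Z\setminus S^{-i},\ I\cup S^{-i}\text{ independent}\},\qquad\rho=\sum_{i=1}^\ell\rho_i.$$
Note that $\rho_i(S)=w(S^i)$. The value $\rho(Z)$ depends only on the weights of elements of $Z$, and computing it needs no query to $f$. The inequality in the next lemma is a weighted form of the partition exchange theorem of Greene and Magnanti [11].

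**Lemma 14.** *The function $\rho$ is monotone and submodular, and $\rho(T)\ge w(T)$ for every independent $T\subseteq\hat V$.*

*Proof.* Let $\operatorname{rk}_i(Z)=\operatorname{rk}(Z\cup S^{-i})-|S^{-i}|$. The greedy algorithm for matroids gives
$$\rho_i(Z)=\int_0^\infty\operatorname{rk}_i\{v\in Z:w(v)>\lambda\}\,d\lambda.$$
This proves the first claim, and reduces the second to $\sum_i\operatorname{rk}_i(Z)\ge\operatorname{rk}Z$. By submodularity of the rank,
$$\operatorname{rk}(Z\cup S)-\operatorname{rk}(Z\cup S^{-i})\le\operatorname{rk}(Z\cup S^1\cup\dots\cup S^i)-\operatorname{rk}(Z\cup S^1\cup\dots\cup S^{i-1}).$$
Summing over $i$ gives $\sum_i\operatorname{rk}(Z\cup S^{-i})\ge(\ell-1)\operatorname{rk}(Z\cup S)+\operatorname{rk}Z$. Finally, $\operatorname{rk}(Z\cup S)\ge|S|$ and $\sum_i|S^{-i}|=(\ell-1)|S|$. ∎

Fix an order on $\hat V$.

**Algorithm 2: Search$(f,\mathcal M)$**

1. If $f(V)>\sum_uf(\{u\})$, return a pair by Lemma 4. If $f(V)=0$, return $\emptyset$. Otherwise let $u^*$ maximize $f(\{u\})$, and put $S=\{(u^*,1)\}$.
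2. For each $i$ and each $v\in S^i$, put $w(v)=g(v\,|\,S^{-i}\cup\{v'\in S^i:v'<v\})$. Put $W=S$. For each $v\notin S$ in order, put $w(v)=g(v|W)$, and add $v$ to $W$ if $\rho(W+v)-\rho(W)\ge w(v)/\ell$.
3. With the final $W$, check $g(v|W)\le w(v)$ for all $v\notin W$. Put $\Gamma=\rho(W)-\rho(S)$.
4. If $\Gamma>f(S_{[\ell]})/\ell^2$, do the following.
   - Choose $i$ with $\rho_i(W)-\rho_i(S)\ge\Gamma/\ell$, and a set $I$ attaining $\rho_i(W)$.
   - List $I\cap S^i$ in order and then $I\setminus S$ in order, as $v_1,v_2,\dots$.
   - Check $w(v_j)\le g(v_j\,|\,S^{-i}\cup\{v_1,\dots,v_{j-1}\})$ for all $j$.
   - Replace $S$ by $S^{-i}\cup I$ and go to step 2.
5. For each non-empty $J\subseteq[\ell]$, make $\lceil4e(L+1)\Lambda_{r+1}(\mathcal M,\delta/8)\ln(3r+3)\rceil$ independent runs of Audit$(W_J)$. Return the first pair found. If there is none, return $S_{[\ell]}$.

The checks have the required form. In step 3, the set at which $w(v)$ was computed is contained in $W$. In step 4, the set at which $w(v_j)$ was computed contains $S^{-i}\cup\{v_1,\dots,v_{j-1}\}$. The set $S$ stays independent, so Search returns either a complementary pair or a member of $\mathcal M$. The next two lemmas assume no submodularity.

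**Lemma 15.** *Step 2 is executed $O(\ell^4\log(\ell n))$ times.*

*Proof.* Suppose that step 1 does not return, and let $\tau=f(\{u^*\})$. Then $0<f(V)\le n\tau$. Initially $g(S)=\tau\sum_{s=1}^\ell a^{s-1}/\ell\ge\tau$. Since $a^\ell\le e$, we always have
$$g(S)\le e\ell f(S_{[\ell]})\le e\ell n\tau.$$
The weights on $S^i$ telescope, so $\rho_i(S)=g(S)-g(S^{-i})$. If the checks in step 4 pass, then
$$g(S^{-i}\cup I)\ge g(S^{-i})+\rho_i(W)\ge g(S)+\frac\Gamma\ell\ge\Big(1+\frac1{e\ell^4}\Big)g(S).$$
The claim follows. ∎

**Lemma 16.** *Suppose that Search reaches step 5, and that $O\in\mathcal M$ satisfies (4) with $X=W_J$ for every non-empty $J$. Then*
$$f(S_{[\ell]})\ge(1-\epsilon)\big(1-e^{-1/(1+\delta)}\big)f(O).$$

*Proof.* Let $\varphi_s$ be the average of $f(S_J)$ over the sets $J$ of size $s$. Thus $\varphi_0=0$ and $\varphi_\ell=f(S_{[\ell]})$. Put $D=\rho(S)$. Then
$$D=\sum_i\big(g(S)-g(S^{-i})\big)=\sum_Jc_J\sum_{i\in J}\big(f(S_J)-f(S_{J\setminus\{i\}})\big)=\sum_{s=1}^\ell a^{s-1}(\varphi_s-\varphi_{s-1}).\tag{7}$$
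The acceptance rule in step 2 gives
$$g(W)-g(S)=w(W\setminus S)\le\ell\,\Gamma.\tag{8}$$

Since $\rho$ is submodular, every rejected $v$ satisfies $\rho(W+v)-\rho(W)\le w(v)/\ell$ for the final $W$. So Lemma 14 gives, for every independent $T\subseteq\hat V$,
$$w(T)\le\rho(W\cup T)\le D+\Gamma+w(T)/\ell.$$
Moreover $g(v|W)\le w(v)$ for all $v$. This is step 3 if $v\notin W$, and it is trivial if $v\in W$. Take $T=I\times\{i\}$ with $I\in\mathcal M$ and form convex combinations. We get
$$\sum_uy_u\,g\big((u,i)|W\big)\le\frac\ell{\ell-1}(D+\Gamma)\qquad\text{for all }y\in P(\mathcal M),\ i\in[\ell].$$

Apply this to $y=(\mathbf 1_O+\delta x)/(1+\delta)$ and average over $i$. With $\beta_J=c_J|J|/\ell$, equation (6) and the hypothesis (4) yield
$$\sum_J\beta_J\big(f(O)-f(W_J)\big)\le\theta(D+\Gamma).$$
Since $\beta_J\le c_J$ and $S\subseteq W$, inequality (8) gives $\sum_J\beta_J(f(W_J)-f(S_J))\le\ell\,\Gamma$. Add the two inequalities and divide by $\theta\ge1$. Using $\sum_{|J|=s}\beta_J=a^{s-1}/\ell$ and $a-1=1/(\theta\ell)$, we obtain
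$$\sum_{s=1}^\ell(a^s-a^{s-1})\big(f(O)-\varphi_s\big)\le D+(\ell+1)\Gamma.$$

After substituting (7), the sums telescope. Since $\Gamma\le\varphi_\ell/\ell^2$, this gives
$$(a^\ell-1)f(O)\le a^\ell\varphi_\ell+(\ell+1)\Gamma\le a^\ell(1+2/\ell)\varphi_\ell.$$
Finally, $\ell\ln a\ge\ell(a-1)/a=1/(\theta a)\ge(1-2/\ell)/(1+\delta)$. Concavity of $t\mapsto1-e^{-t}$ then gives
$$\varphi_\ell\ge(1-2/\ell)(1-a^{-\ell})f(O)\ge(1-2/\ell)^2\big(1-e^{-1/(1+\delta)}\big)f(O),$$
and $(1-2/\ell)^2\ge1-\epsilon$. ∎

**Proposition 17.** *Search makes at most*
$$2^{O(r+1/\epsilon)}\big(n\log2n+\Lambda_{r+1}(\mathcal M,\delta)\log2k\big)$$
*queries. If $f$ has a splitting set of size at most $r$, then the probability that Search returns a set of value less than $(1-\epsilon)(1-e^{-1/(1+\delta)})\,\mathrm{OPT}$ is at most $1/(3r+3)$.*

*Proof.* One execution of steps 2–4 evaluates $g$ at $O(\ell n)$ sets, each at a cost of at most $2^\ell$ queries. Step 5 needs $O(2^\ell n)$ queries for the marginal values and two queries per audit. Lemma 4 is used at most once. The query bound follows from Lemma 15 and (3).

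Steps 1–4 are deterministic, and a set returned in step 1 is optimal. Fix an optimal $O$. By Lemma 16, the set $S_{[\ell]}$ in step 5 can fall short only if (4) fails at some $W_J$. In that case, by Proposition 13, all the audits of this $W_J$ return nothing with probability at most $1/(3r+3)$. ∎

### 4.4 Bounded Elementary Submodular Rank

The outer loop is the usual bounded search tree for vertex cover. A splitting set plays the role of a backdoor set in valued constraint satisfaction [10], although here the edges to be covered are accessible only through the oracle.

**Algorithm 3: r-Branch$(A,K)$**, first called with $A=K=\emptyset$

1. Let $\mathcal N$ be the contraction $\mathcal M/A$, restricted to the non-loops outside $K$. On its ground set define $h(X)=f(A\cup X)-f(A)$.
2. Run Search$(h,\mathcal N)$. If it returns an independent set $I$, return $A\cup I$.
3. If it returns a complementary pair $\{u,u'\}$, call r-Branch$(A\cup A',K\cup\{u,u'\})$ for each $A'\subseteq\{u,u'\}$ with $A\cup A'\in\mathcal M$. Return the best result.

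**Theorem 18** (Guarantees for r-Branch). *Let $\mathcal M$ be a loopless matroid of rank $k$ on $n\ge2$ elements. Let $f$ be non-negative and monotone, with elementary submodular rank at most $r+1$. For all $\delta>0$ and $\epsilon\in(0,1)$, r-Branch makes at most*
$$2^{O(r+1/\epsilon)}\big(n\log n+\Lambda_{r+1}(\mathcal M,\delta)\log2k\big)$$
*value queries, where the implied constant is absolute. It returns an independent set which, with probability at least $2/3$, has value at least*
$$(1-\epsilon)\big(1-e^{-1/(1+\delta)}\big)\,\mathrm{OPT}.$$

*Proof.* Let $B$ be a splitting set with $|B|\le r$. A complementary pair of $h$ is a complementary pair of $f$, so it meets $B$. In particular, every $h$ has a splitting set of size at most $r$.

The pairs found along a path of the recursion are disjoint, so the depth is at most $r$. There are thus at most $4^{r+1}$ calls, and $|A|\le2r$ in each. Proposition 9 gives $\Lambda_{r+1}(\mathcal N,\delta)\le e^{2r}\Lambda_{r+1}(\mathcal M,\delta)$. The query bound now follows from Proposition 17.

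For the ratio, put $c=(1-\epsilon)(1-e^{-1/(1+\delta)})$ and fix an optimal $O$. The first call satisfies $A=O\cap K$. If a call with this property branches, then so does exactly one of its children satisfy it. Follow this path until Search returns an independent set $I$. In that call $O\setminus K$ is independent in $\mathcal N$. The path has at most $r+1$ calls. By Proposition 17 and a union bound, with probability at least $2/3$ we have $h(I)\ge c\,h(O\setminus K)$. In that event,
$$f(A\cup I)\ge f(A)+c\big(f(O)-f(A)\big)\ge c\,f(O).\qquad∎$$

**Remark 19** (Approximation ratio). Taking the best of $O(\log(1/\eta))$ runs reduces the failure probability to $\eta$. One further call of $\mathcal A$ on $f$ retains the term $R(\alpha,\gamma)$ of Theorem 11.

**Remark 20** (Time complexity). Besides evaluating $f$, the algorithm samples sets and computes principal partitions and maximum weight independent sets. With an independence oracle and unit cost arithmetic, its running time is at most the query bound times a polynomial in $n$.

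The term $\Lambda_{r+1}$ is necessary for every matroid. Hiding a set inside a truncated function is a standard device for oracle lower bounds; see [18], and [5] for functions with complementarities. We choose the hidden set and the truncation to fit the principal partition.

**Theorem 21** (Lower bound). *Fix a loopless matroid $\mathcal M$, an integer $r\ge0$ and a number $t>1$. Consider a randomized algorithm that knows $\mathcal M$ and makes at most $Q$ value queries. Suppose that, for every normalized monotone $f$ of elementary submodular rank at most $r+1$ with $\mathrm{OPT}>0$, it returns an independent set of value greater than $\mathrm{OPT}/t$ with probability at least $\pi$. Then*
$$Q+1\ge\pi\,\Lambda_{r+1}(\mathcal M,et).$$

*Proof.* Let $j$ be the number of indices $s\le\min(r+1,k)$ with $\kappa_s>et$. Then $\Lambda_{r+1}(\mathcal M,et)=\kappa_1\cdots\kappa_j/(et)^j$. The claim is trivial if $j=0$. Otherwise take $j_i$ and $\omega$ from Lemma 8. For an independent set $H$ of size $j$, define
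$$f_H(X)=\begin{cases}t,&H\subseteq X,\\ \min(\omega(X),t),&\text{otherwise.}\end{cases}$$
This function is normalized and monotone, and its optimum is $t$. By Lemma 8, an independent set that does not contain $H$ has value at most $1$.

To bound the rank, pick $u\in H$ and put $B=H\setminus\{u\}$. For $A\subsetneq B$, the piece of $f_H$ is $X\mapsto\min(\omega(A\cup X),t)$. For $A=B$, it is $X\mapsto\min(\omega(B\cup X)+t\,\mathbf 1[u\in X],\,t)$. Each piece is a truncated monotone modular function, hence submodular. So $f_H$ has rank at most $j\le r+1$.

We choose $H$ at random. For each $i$, draw $j_i$ elements of $V_i$ independently and uniformly. Let $E$ be the event that no draw from any layer $V_i$ is spanned by $F_{i-1}$ together with the earlier draws from $V_i$. Let $H$ be the set of draws, conditioned on $E$. It is independent and has size $j$.

By (2), the span of $F_{i-1}$ and $s$ draws from $V_i$ contains at most $sd_i=s|V_i|/k_i$ elements of $V_i$. Since $j_i\le k_i$,
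$$\Pr[E]\ge\prod_i\prod_{s=0}^{j_i-1}\Big(1-\frac s{k_i}\Big)\ge\prod_i\frac{j_i!}{j_i^{\,j_i}}\ge e^{-j}.$$
Here and below, products over $i$ include only the layers with $j_i>0$. For any fixed $X\subseteq V$, the weighted inequality of arithmetic and geometric means gives
$$\Pr[H\subseteq X]\le e^j\prod_i\Big(\frac{|X\cap V_i|}{k_id_i}\Big)^{j_i}\le\frac{e^j}{\kappa_1\cdots\kappa_j}\Big(\sum_i\frac{j_i}j\cdot\frac{|X\cap V_i|}{k_i}\Big)^j=\frac{(e\,\omega(X))^j}{\kappa_1\cdots\kappa_j}.$$
Call $X$ *revealing* if $H\subseteq X$ and $\omega(X)<t$. A fixed set is thus revealing with probability at most $1/\Lambda_{r+1}(\mathcal M,et)$.

Fix the random choices of the algorithm and run it on the function $X\mapsto\min(\omega(X),t)$. Its queries and its output form a list of at most $Q+1$ sets that does not depend on $H$. Suppose that none of them is revealing. Then the run on $f_H$ is identical. If the output is independent, its weight is at most $1<t$, so it does not contain $H$ and has value at most $1=\mathrm{OPT}/t$.

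The success probability over $H$ is therefore at most $(Q+1)/\Lambda_{r+1}(\mathcal M,et)$. Averaging over the random choices of the algorithm completes the proof. ∎

Let $Q(\mathcal M,r,c)$ be the least worst-case number of queries with which a randomized algorithm attains ratio $c$ in Problem 10 with probability at least $2/3$.

**Corollary 22.** *Let $0<c\le1-e^{-1}-\epsilon$ and put $\Lambda=\Lambda_{r+1}(\mathcal M,1/c)$. Then*
$$\frac{2\Lambda}{3(2e)^{r+1}}-1\ \le\ Q(\mathcal M,r,c)\ \le\ 2^{O(r+1/\epsilon)}\big(n\log n+\epsilon^{-(r+1)}\Lambda\log2k\big).$$

*Proof.* For the lower bound, use Theorem 21 with $t=2/c$, and then (3). For the upper bound, use Theorem 18 with $\epsilon/2$ in place of $\epsilon$ and with $\delta=\epsilon/(2c)$. By concavity, the ratio is at least
$$\frac{(1-\epsilon/2)(1-e^{-1})}{1+\delta}\ge\frac{c+\epsilon/2}{1+\delta}=c.$$
By (3), $\Lambda_{r+1}(\mathcal M,\delta)\le(2/\epsilon)^{r+1}\Lambda$. ∎

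**Example 23.** Fix a ratio $0<c<1-e^{-1}$.

- For fixed $r$ and a cardinality bound $k>r$, the upper bound is $O(n\log n+(n/k)^{r+1}\log2k)$. This is $O(n\log n)$ once $k\ge n^{r/(r+1)}$.
- For fixed $r\ge1$ and a fixed cardinality bound $k>r$, the query complexity is $\Theta(n^{r+1})$. So r-Split with the greedy subroutine has the optimal order in this case. In particular, no bound of the form $F(r)\operatorname{poly}(n)$ holds for all matroids.
- If a bounded number of independent sets cover $V$, then $2^{O(r)}n\log n$ queries suffice, and the problem is fixed parameter tractable in $r$. The forests of a simple planar graph are an example, since $\kappa_1\le3$. In [16], fixed parameter tractability required the splitting set as input.

### 4.5 Cardinality Constraints and Arbitrary Subroutines

Under a cardinality constraint, a simpler method accelerates r-Split for any subroutine and adds no randomization. As in Theorem 11, the subroutine $\mathcal A$ returns a feasible set within $O(q(n))$ queries on every input.

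**Proposition 24.** *Consider the constraint $|X|\le k$, where $1\le k,r\le n$. Let $f$ have an unknown splitting set $B$ of size at most $r$. Suppose that $\mathcal A$ has ratio $R$, for every cardinality bound, on every piece $f_{A,B'}$ with $B'\supseteq B$. Then $(4en/(\epsilon k))^r$ calls of $\mathcal A$ suffice for ratio $(1-\epsilon)R$.*

*Proof.* If $r>\epsilon k$, run $\mathcal A$ with bound $k-|A|$ on each piece $f_{A,B'}$ with $|B'|=r$ and $|A|\le k$. This gives ratio $R$ with at most $2^r\binom nr\le(2en/(\epsilon k))^r$ calls.

Otherwise put $b=\lfloor\epsilon k/r\rfloor\ge1$. Partition $V$ into $m=\lceil n/b\rceil$ blocks of size at most $b$. Then $r\le m\le4nr/(\epsilon k)$. For each union $U$ of $r$ blocks, run $\mathcal A$ on $f_{U,U}$ with bound $k-|U|$, and add $U$ to the output. Return the best set found. The number of calls is $\binom mr\le(4en/(\epsilon k))^r$.

Some $U$ contains $B$, and then $f_{U,U}$ is submodular. Let $O$ be optimal. Add the elements of $O\setminus U$ to $U$ in any order, and keep the $k-|U|$ elements with the largest increments, or all of them if there are fewer. We have $k-|U|\ge(1-\epsilon)k$. By submodularity, the kept elements together with $U$ have value at least $(1-\epsilon)f(O\cup U)\ge(1-\epsilon)\mathrm{OPT}$. The call for this $U$ therefore gives the claimed ratio. ∎

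Passing to a smaller piece does not increase the generalized curvature. So the proposition applies with $R=R(\alpha,1)$, whenever $\alpha$ bounds the curvature of the pieces $f_{A,B}$ and $\mathcal A$ has this ratio on submodular functions of curvature at most $\alpha$.

**Table 1.** Value queries for monotone functions of elementary submodular rank at most $r+1$, with $r$ and $\epsilon$ fixed.

| | Constraint | Ratio | Queries | Ref. |
|---|---|---|---|---|
| Prior work | matroid | $1-e^{-1}-\epsilon$ | $\tilde O(n^{r+1})$ | Thms 11, 12 |
| | cardinality | $R$ | $O(n^rq(n))$ | Thm 11 |
| | worst case | constant | at least $2^r$, deterministic | [16] |
| This work | matroid | $1-e^{-1}-\epsilon$ | $O(n\log n+\Lambda_{r+1}(\mathcal M)\log2k)$ | Thm 18 |
| | cardinality | $(1-\epsilon)R$ | $O((n/k)^rq(n))$ | Prop 24 |
| | every matroid | constant | $\Omega(\Lambda_{r+1}(\mathcal M))-1$, randomized | Thm 21 |

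## 5 Conclusion

The cost of maximizing a monotone function of elementary submodular rank $r+1$, with no decomposition given, is governed by the first $r+1$ densities of the constraint matroid. This cost is added to a nearly linear optimization cost, whereas the overhead of r-Split multiplies it. We do not know whether the factor $\log 2k$ is necessary, or whether the audit can be derandomized at comparable cost. It also remains open whether Proposition 24 extends to all matroids with $\Lambda_r(\mathcal M)$ in place of $(n/k)^r$.
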